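# The Guaranteed Value of One More Sample: Converse and Hardness Results for Online Input Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose the next input so that an LMI performance index, computed from noisy data, improves for every admissible next state. Wang, Rapisarda, Lu and Liu gave a sufficient condition. We construct semidefinite programs that bound the best guaranteed performance from both sides. For lower semicontinuous indices the lower bound converges, which gives a necessary and sufficient condition for strict improvement. For quadratic stabilization its error is at most $14h^2$ at mesh size $h$. The programs grow exponentially with the dimension, and we prove that the exact problem is coNP-hard, already for single-input stabilization. If the new sample may be weighted, then under a smoothness condition on the index one convex program decides whether a given input guarantees strict improvement.

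## I. Introduction

*Input design* is the part of experiment design that concerns the excitation of a dynamical system [2]. In its *online* form each input value may depend on all earlier measurements. For data-driven control this leads to the following question: *which control performance can one more sample be guaranteed to certify, and which input secures it?*

For exact data, online design aims at a rank condition [3]. For noisy data, quantitative excitation was introduced in [4], and inputs that ensure a prescribed identification accuracy were designed in [5], [6]. Exact noise limits for scalar experiments are found in [7]. In [8] a prescribed smallest singular value is reached by increasing the input amplitude. These works concern whole experiments.

The one-step question was posed by Wang, Rapisarda, Lu and Liu [1], in a framework that contains six control problems. Their main result [1, Theorem 2] covers the possible prediction errors by ellipsoids and assigns a certificate to each of them. If the resulting semidefinite program (SDP) is feasible, its input does not decrease the performance index. To our knowledge this is the best result available. It has no converse and no bound on suboptimality, and it gives no guarantee when the SDP is infeasible.

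The contributions of this paper are:

1. In Section IV-A we bound the optimal guaranteed level from both sides by SDPs (Theorem 1). For lower semicontinuous indices they find a strictly improving input whenever one exists. For stabilization, accuracy $\varepsilon$ requires, at each level tested, $\mathcal O(\varepsilon^{-m/2})$ programs with $\mathcal O(\varepsilon^{-n/2})$ LMIs each, for $n$ states and $m$ inputs.
2. In Section IV-B we prove that the problem of [1] is coNP-hard, even for stabilization with a single admissible scalar input (Theorem 2).
3. In Section IV-C we allow a scalar weight on the new sample. For a lower semicontinuous index with a nonzero gradient at the current data, we obtain an exact test for strict improvement that needs no cover (Theorem 3).
4. In Section VI we give data for which strict improvement can be guaranteed, although the SDP of [1] is infeasible for every cover.

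Several tools are borrowed. The linearization in the input is that of [1]. Convergent subdivision schemes for robust SDPs with parameter-dependent variables are known [11]; here, in addition, the problem is nonconvex in the input and the uncertainty set depends on the input. We project a net onto a convex set as Dudley [12] and Bronshtein and Ivanov [13] do. General robust SDPs are hard [14], but this does not settle the structured LMIs considered here. Our reduction uses the link between unstable poles and tolerable gain uncertainty, familiar from [15]. Weighting samples goes back to Fogel and Huang [16], and sample-wise multipliers appear in [17].

Sections II and III contain the background and two lemmas, and Section IV the main results. Section V states the design procedure and Section VI the example. Theorem 2 is proved in the Appendix.

**Notation.** Norms are Euclidean or spectral, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. We write $\|v\|_P^2=v^\top Pv$, $\operatorname{He}(M)=M+M^\top$ and $\langle Z,N\rangle=\operatorname{tr}ZN$. The pseudoinverse of $M$ is $M^\dagger$, and $\sup\varnothing=-\infty$.

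## II. Background material

### A. Data-consistent systems

The data come from an unknown system $x_{t+1}=A_\star x_t+B_\star u_t+e_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Let $p=n+m$. The matrices $X_T,U_T,Y_T,E_T$ have columns $x_t,u_t,x_{t+1},e_t$ for $0\le t<T$, and $W_T=[X_T^\top\ U_T^\top]^\top$.

**Assumption 1.** The matrix $W_T$ has rank $p$. The noise satisfies $E_TE_T^\top\preceq\Delta_T$ and $e_Te_T^\top\preceq\Omega_T$, where $\Delta_T$ and $\Omega_T=\Delta_{T+1}-\Delta_T$ are known. The input set $\mathcal U$ is nonempty, compact and convex.

The data-consistent systems $\Theta=[A\ B]$ form the set
$$\Sigma_T=\{\Theta:(Y_T-\Theta W_T)(Y_T-\Theta W_T)^\top\preceq\Delta_T\}.$$

### B. QMI and matrix ellipsoid descriptions

Following [9], [10], let $J=[I_n\ \ 0_{n\times p}]^\top$ and
$$N_T=J\Delta_TJ^\top-\begin{bmatrix}Y_T\\-W_T\end{bmatrix}\begin{bmatrix}Y_T\\-W_T\end{bmatrix}^\top,\qquad \mathbf A_T=W_TW_T^\top,\qquad \hat\Theta_T=Y_TW_T^\dagger,$$
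$$\mathbf Q_T=\Delta_T-(Y_T-\hat\Theta_TW_T)(Y_T-\hat\Theta_TW_T)^\top\succeq0 .$$
Completing the square gives
$$\begin{bmatrix}a\\ \eta\end{bmatrix}^\top N_T\begin{bmatrix}a\\ \eta\end{bmatrix}=\|a\|^2_{\mathbf Q_T}-\|\eta-\hat\Theta_T^\top a\|_{\mathbf A_T}^2. \tag{1}$$

Put $w(u)=[x_T^\top\ u^\top]^\top$ and $\sigma(u)=\|\mathbf A_T^{-1/2}w(u)\|$. As in [1, Theorem 2], a next state $y$ is *admissible* if $y=\Theta w(u)+e$ with $\Theta\in\Sigma_T$ and $ee^\top\preceq\Omega_T$. By [1, Lemma 2], the admissible states form the set
$$\mathcal Y(u)=\hat\Theta_Tw(u)+\mathcal R(\sigma(u)),\qquad \mathcal R(t):=t\,\mathbf Q_T^{1/2}\mathbb B+\Omega_T^{1/2}\mathbb B .$$
After $y$ is observed, $N_{T+1}=N_T+D(u,y)$, where
$$D(u,y)=J\Omega_TJ^\top-q(u,y)q(u,y)^\top,\qquad q(u,y)=\begin{bmatrix}y\\-w(u)\end{bmatrix}.$$
We write $q_0(u)=q(u,\hat\Theta_Tw(u))$. This vector is affine in $u$.

## III. A unifying framework

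### A. Set-up

As in [1], a control problem is specified by an affine map $\mathcal F$, a constant matrix $O$ and a set $\mathcal K$. A *certificate* of level $\rho$ for a symmetric matrix $N$ is a triple $(\vartheta,\alpha,\rho)\in\mathcal K$ with
$$\mathcal F(\vartheta,\rho)-\alpha ONO^\top\succeq0. \tag{2}$$
Let $\varphi(N)$ be the supremum of the levels of such certificates. The *performance index* is $\rho_T^\star=\varphi(N_T)$.

**Assumption 2.** The set $\mathcal K$ is convex, and $\alpha>0$ on $\mathcal K$.

Certificates with $\alpha=0$ make no use of the data, and they are also excluded in [1, Theorem 2]. Assumptions 1 and 2 hold throughout.

Some indices in [1] use a strict inequality in (2). Our proofs apply to them unchanged, with a strict LMI in (SDP) below. The function $\varphi$ is lower semicontinuous if the inequality is strict, and also if $\rho$ is free in $\mathcal K$ and enters $\mathcal F$ as $-\rho I$. This includes the stabilization, $\mathcal H_2$, $\mathcal H_\infty$ and dissipativity indices of [1].

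**Example 1 (Quadratic stabilization).** Here $O=[I_{n+p}\ \ 0]^\top$,
$$\mathcal F(P,L,\rho)=\begin{bmatrix}P&0&0&0\\0&-P&-L^\top&0\\0&-L&0&L\\0&0&L^\top&P\end{bmatrix}-\rho I,$$
and $\mathcal K$ is defined by $P\succeq0$, $\alpha>0$ and $\operatorname{tr}P+\alpha=1$. By [9], [10], $\rho_T^\star>0$ if and only if one feedback gain stabilizes all systems in $\Sigma_T$ with a common quadratic Lyapunov function. The choice $(P,L,\alpha)=(0,0,1)$ and the bound $\alpha\le1$ give, respectively,
$$\rho_T^\star\ge-\|\Delta_T\|,\qquad |\varphi(N)-\varphi(N')|\le\|N-N'\|. \tag{3}$$

Write $\hat\Theta_T=[\hat A\ \hat B]$, and let $\tilde A$ be any $n\times n$ matrix. Evaluate (2) at the vectors $(a,\hat A^\top a,\hat B^\top a,\hat A^\top a)$ and $(a,\tilde A^\top a,0,0)$. This shows that every certificate for $N_T$ satisfies
$$P-\alpha\mathbf Q_T\succeq\rho\,(I+\hat\Theta_T\hat\Theta_T^\top+\hat A\hat A^\top), \tag{4}$$
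$$P-\tilde AP\tilde A^\top+\alpha\big[(Y_T-\tilde AX_T)(Y_T-\tilde AX_T)^\top-\Delta_T\big]\succeq\rho\,(I+\tilde A\tilde A^\top). \tag{5}$$
∎

For $s\in\mathbb R$ define
$$V(s)=\sup_{u\in\mathcal U}\ \inf_{y\in\mathcal Y(u)}\varphi\big(N_T+D(u,y)+sI\big).$$
Thus $V(0)$ is the *optimal guaranteed level*. Every level obtained from [1, Theorem 2] is at most $V(0)$.

**Problem 1 (Input design).** Determine $V(0)$ and an input that nearly attains it. In particular, decide whether some $u\in\mathcal U$ gives $\rho_{T+1}^\star\ge\rho_T^\star$, or $\rho_{T+1}^\star>\rho_T^\star$, for all $y\in\mathcal Y(u)$.

### B. Two key lemmas

We first divide by the multiplier. Let
$$\hat{\mathcal K}=\{(\vartheta,1,\rho)/\alpha:(\vartheta,\alpha,\rho)\in\mathcal K\},\qquad \hat{\mathcal F}(\hat\vartheta,\tau,\hat\rho)=\tau\,\mathcal F(\hat\vartheta/\tau,\hat\rho/\tau).$$
The map $\hat{\mathcal F}$ is linear. The set $\hat{\mathcal K}$ is convex, being a linear-fractional image of $\mathcal K$, and it is described by LMIs if $\mathcal K$ is. Certificates for $N$ correspond to the points of $\hat{\mathcal K}$ with $\hat{\mathcal F}\succeq ONO^\top$, and their level is $\hat\rho/\tau$.

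**Lemma 1.** If $N\preceq\sum_j\lambda_jN^{(j)}$ with $\lambda_j\ge0$ and $\sum_j\lambda_j=1$, then $\varphi(N)\ge\min_j\varphi(N^{(j)})$.

*Proof.* Let $\rho<\min_j\varphi(N^{(j)})$. For each $j$ choose a point of $\hat{\mathcal K}$ with $\hat{\mathcal F}\succeq ON^{(j)}O^\top$ and $\hat\rho\ge\rho\tau$. The combination of these points with weights $\lambda_j$ lies in $\hat{\mathcal K}$. It satisfies $\hat{\mathcal F}\succeq ONO^\top$ and $\hat\rho\ge\rho\tau$. ∎

Certificates can therefore be interpolated between observations. We now choose finitely many observations for which the interpolation error is of second order.

Fix $\bar\sigma\ge\max_{\mathcal U}\sigma$ and a positive $\ell\ge\|\mathbf Q_T^{1/2}\|$. Fix $\kappa>0$ with $\|q_0(u)+Jd\|\le\kappa$ for all $u\in\mathcal U$ and $d\in\mathcal R(\bar\sigma)$. By symmetry, $\mathcal R(\bar\sigma)\subseteq\kappa\mathbb B$. For a mesh size $h>0$, let $\xi_1,\dots,\xi_M$ be an $h$-net of $2\kappa\mathbb B$; one can take $M\le(1+4\kappa/h)^n$.

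Given $\bar t\in[0,\bar\sigma]$, write the Euclidean projection of $\xi_j$ onto $\mathcal R(\bar t)$ as $\bar t\,\mathbf Q_T^{1/2}v_j+\Omega_T^{1/2}z_j$ with $v_j,z_j\in\mathbb B$. Put
$$d_j(t)=t\,\mathbf Q_T^{1/2}v_j+\Omega_T^{1/2}z_j\in\mathcal R(t). \tag{6}$$

**Lemma 2.** Let $u\in\mathcal U$, $0\le t\le\bar t$ and $\ell(\bar t-t)\le h$. Put $q_j=q_0(u)+Jd_j(t)$. For every $q\in q_0(u)+J\mathcal R(t)$ there are $\lambda_j\ge0$ with $\sum_j\lambda_j=1$ and
$$\sum_j\lambda_jq_jq_j^\top\preceq qq^\top+10h^2I .$$

*Proof.* Fix $Z\succeq0$ with $\operatorname{tr}Z=1$. Let $q_*=q_0(u)+Jd$ minimize the quadratic form of $Z$ over $q_0(u)+J\mathcal R(t)$, where $d=t\mathbf Q_T^{1/2}v+\Omega_T^{1/2}z$ and $v,z\in\mathbb B$. Put $g=-J^\top Zq_*$, so that $\|g\|\le\kappa$. By first-order optimality, $v$ maximizes $g^\top\mathbf Q_T^{1/2}v$ and $z$ maximizes $g^\top\Omega_T^{1/2}z$ over $\mathbb B$. (If $t=0$, we choose $v$ with this property.) Hence, for all $j$,
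$$a_j:=g^\top\mathbf Q_T^{1/2}(v-v_j)\ge0,\qquad b_j:=g^\top\Omega_T^{1/2}(z-z_j)\ge0 .$$

Let $\bar d=\bar t\mathbf Q_T^{1/2}v+\Omega_T^{1/2}z$. Since $\|\bar d+g\|\le2\kappa$, some $j$ satisfies $\|\xi_j-\bar d-g\|\le h$. Put $\bar\delta=d_j(\bar t)-\bar d$. The projection inequality $(\xi_j-d_j(\bar t))^\top\bar\delta\ge0$ gives
$$\|\bar\delta\|^2+\bar ta_j+b_j=\|\bar\delta\|^2-g^\top\bar\delta\le h\|\bar\delta\| .$$
Therefore $\|\bar\delta\|\le h$ and $\bar ta_j+b_j\le h^2/4$.

The vector $\delta=d_j(t)-d$ then satisfies $\|\delta\|\le h+2\ell(\bar t-t)\le3h$ and $-g^\top\delta=ta_j+b_j\le h^2/4$. Consequently
$$q_j^\top Zq_j=q_*^\top Zq_*-2g^\top\delta+\delta^\top J^\top ZJ\delta\le q^\top Zq+10h^2 .$$
Since $Z$ was arbitrary, the minimax theorem gives
$$\min_\lambda\lambda_{\max}\Big(\sum_j\lambda_jq_jq_j^\top-qq^\top\Big)=\max_Z\min_j\big(q_j^\top Zq_j-q^\top Zq\big)\le10h^2 .\qquad∎$$

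## IV. Input design for performance improvement

### A. Two-sided SDP bounds

Choose reference inputs $\bar u_i\in\mathcal U$ such that every $u\in\mathcal U$ has an index $i$ with
$$\|q_0(u)-q_0(\bar u_i)\|\le h,\qquad|\sigma(u)-\sigma(\bar u_i)|\le h/(2\ell). \tag{7}$$
Both maps are Lipschitz, so $\mathcal O(h^{-m})$ inputs suffice. Put $\bar t_i=\min\{\bar\sigma,\ \sigma(\bar u_i)+h/(2\ell)\}$, and let $d_{ij}(t)$ be given by (6) with $\bar t=\bar t_i$. Define
$$q_{ij}=q_0(u)+Jd_{ij}(t),\qquad\bar q_{ij}=q_0(\bar u_i)+Jd_{ij}(\bar t_i),$$
$$N_{ij}(u,t)=N_T+J\Omega_TJ^\top-\operatorname{He}(q_{ij}\bar q_{ij}^\top)+\bar q_{ij}\bar q_{ij}^\top .$$
The matrix $N_{ij}$ is affine in $(u,t)$.

For a level $\rho$ and a shift $s$, let $\mathrm{SDP}_i(\rho,s)$ be the following feasibility problem in $u$, $t$ and $(\hat\vartheta_j,\tau_j,\hat\rho_j)$, $j=1,\dots,M$:
$$\begin{aligned}&u\in\mathcal U,\qquad\sigma(u)\le t\le\bar t_i,\qquad\ell(\bar t_i-t)\le h,\\&(\hat\vartheta_j,\tau_j,\hat\rho_j)\in\hat{\mathcal K},\qquad\hat\rho_j\ge\rho\,\tau_j,\\&\hat{\mathcal F}(\hat\vartheta_j,\tau_j,\hat\rho_j)\succeq O\big(N_{ij}(u,t)+sI\big)O^\top .\end{aligned}\tag{SDP}$$
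It is convex, and it is an SDP if $\mathcal U$ and $\mathcal K$ are described by LMIs. In contrast with [1], each observation has its own multiplier, and the set of prediction errors varies with the input.

Let $\rho_h^-$ be the supremum of the levels $\rho$ for which some $\mathrm{SDP}_i(\rho,10h^2)$ is feasible. Define $\rho_h^+$ in the same way with the shift $-4h^2$.

**Theorem 1.** The following statements hold for every $h>0$ and $\rho\in\mathbb R$.

1. If some $\mathrm{SDP}_i(\rho,10h^2)$ has a solution with input $u$, then $\rho_{T+1}^\star\ge\rho$ for every $y\in\mathcal Y(u)$.
2. If every $\mathrm{SDP}_i(\rho,-4h^2)$ is infeasible, then every $u\in\mathcal U$ has an admissible $y$ with $\rho_{T+1}^\star\le\rho$.
3. One has
$$V(14h^2)\le\rho_h^-\le V(0)\le\rho_h^+\le V(-14h^2).$$
For quadratic stabilization, $|\rho_h^\pm-V(0)|\le14h^2$.
4. Let $\varphi$ be lower semicontinuous. Then $\rho_h^-\to V(0)$ as $h\to0$. Moreover, an input $u\in\mathcal U$ with $\rho_{T+1}^\star>\rho$ for all $y\in\mathcal Y(u)$ exists if and only if $\rho_h^->\rho$ for all sufficiently small $h$.

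*Proof.* We use the identity
$$N_{ij}(u,t)=N_T+J\Omega_TJ^\top-q_{ij}q_{ij}^\top+(q_{ij}-\bar q_{ij})(q_{ij}-\bar q_{ij})^\top. \tag{8}$$

Suppose that $\mathrm{SDP}_i(\rho,s)$ is feasible. Then $\varphi(N_{ij}(u,t)+sI)\ge\rho$ for all $j$. Let $y\in\mathcal Y(u)$. Since $\mathcal R(\sigma(u))\subseteq\mathcal R(t)$, Lemma 2 applies to $q(u,y)$. Together with (8), it gives convex weights $\lambda_j$ with
$$N_T+D(u,y)+(s-10h^2)I\preceq\sum_j\lambda_j\big(N_{ij}(u,t)+sI\big).$$
By Lemma 1,
$$\varphi\big(N_T+D(u,y)+(s-10h^2)I\big)\ge\rho\quad\text{for all }y\in\mathcal Y(u). \tag{9}$$

Conversely, suppose that $u\in\mathcal U$ satisfies
$$\varphi\big(N_T+D(u,y)+(s+4h^2)I\big)>\rho\quad\text{for all }y\in\mathcal Y(u). \tag{10}$$
Take $i$ as in (7) and $t=\sigma(u)$. The first line of (SDP) then holds, and $\|q_{ij}-\bar q_{ij}\|\le h+\ell(\bar t_i-t)\le2h$. Moreover $q_{ij}=q(u,y_j)$ for an admissible $y_j$. By (8),
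$$N_{ij}(u,t)+sI\preceq N_T+D(u,y_j)+(s+4h^2)I .$$
By (10) the right-hand side has a certificate of level at least $\rho$, which is also a certificate for the left-hand side. Hence $\mathrm{SDP}_i(\rho,s)$ is feasible.

These two implications, with $s=10h^2$ and $s=-4h^2$, prove statements 1 and 2 and the chain in statement 3. The bound for stabilization follows from (3).

For statement 4, suppose that $\varphi>\rho$ on the compact set $\{N_T+D(u,y):y\in\mathcal Y(u)\}$. By lower semicontinuity this set lies in the open set $\{\varphi>\rho'\}$ for some $\rho'>\rho$. For small $h$, so does its translate by $14h^2I$. Thus $\rho_h^-\ge V(14h^2)\ge\rho'>\rho$. The reverse implication follows from statement 1. Applying this argument to every $\rho<V(0)$ proves convergence. ∎

Taking $\rho=\rho_T^\star$ in statement 4 characterizes guaranteed strict improvement. The borderline case $V(0)=\rho_T^\star$ need not be decided at any finite mesh size.

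**Remark 1.** A shift of order $h^2\asymp M^{-2/n}$ is needed by any test that evaluates the index at $M$ observations chosen independently of the control problem. To see this, fix $u$ with $w=w(u)\ne0$, and let $\mathcal Y(u)$ have interior points. Given $y_1,\dots,y_M$, a volume argument gives $y_0\in\mathcal Y(u)$ at distance at least $cM^{-1/n}$ from all of them. Put $C^\top=[I\ \ y_0w^\top/\|w\|^2]$ and $Z=CC^\top$. The choices $O=I$, $\mathcal F=\vartheta$ and $\mathcal K=\{\alpha=1,\ \rho\le-\langle Z,\vartheta\rangle\}$ give $\varphi(N)=-\langle Z,N\rangle$. Then
$$\varphi(N_T+D(u,y_j)+sI)-\varphi(N_T+D(u,y_0))=\|y_j-y_0\|^2-s\operatorname{tr}Z .$$
The test therefore overestimates the guaranteed level unless $s\ge c^2M^{-2/n}/\operatorname{tr}Z$. ∎

### B. Hardness

The size of (SDP) is exponential in $n$, as is the size of the grid cover in [1]. The next result shows that no exact test runs in polynomial time, unless $\mathrm P=\mathrm{NP}$.

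**Theorem 2.** Consider quadratic stabilization with $m=1$, $\mathcal U=\{1\}$ and rational data from one trajectory of a controllable system. For each of the inequalities
$$\rho_{T+1}^\star\ge\rho_T^\star,\qquad\rho_{T+1}^\star>\rho_T^\star,\qquad\rho_{T+1}^\star>0,$$
it is coNP-hard to decide whether it holds for all admissible next states.

The proof is in the Appendix. It uses numbers of polynomial bit length, so we do not claim hardness in the strong sense.

### C. A cover-free test for weighted samples

For $\beta\ge0$, the record
$$\big([W_T\ \ \sqrt\beta\,w(u)],\ \ [Y_T\ \ \sqrt\beta\,y],\ \ \Delta_T+\beta\Omega_T\big) \tag{11}$$
has full row rank and is consistent with the true system. Its data matrix is $N_T+\beta D(u,y)$. The update of [1] is the case $\beta=1$. The choice $\beta=0$ always prevents a decrease, so the question is when a strict increase can be guaranteed. Define
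$$\mathcal Z_T=\{Z\succeq0:\operatorname{tr}Z=1,\ \langle Z,N-N_T\rangle<0\text{ whenever }\varphi(N)>\rho_T^\star\}.$$

**Theorem 3.** Let $\varphi$ be lower semicontinuous and $\rho_T^\star$ finite. Assume that $\varphi(N_T-sI)>\rho_T^\star$ for all $s>0$. For $u\in\mathcal U$ the following statements are equivalent:

1. There is $\beta\in(0,1]$ with $\inf_{y\in\mathcal Y(u)}\varphi(N_T+\beta D(u,y))>\rho_T^\star$.
2. For each $y\in\mathcal Y(u)$ there is $\beta>0$ with $\varphi(N_T+\beta D(u,y))>\rho_T^\star$.
3. Every $Z\in\mathcal Z_T$ satisfies
$$\min_{y\in\mathcal Y(u)}q(u,y)^\top Zq(u,y)>\langle Z,J\Omega_TJ^\top\rangle. \tag{12}$$

If, in addition, $\varphi$ is differentiable at $N_T$ with nonzero gradient, then $\mathcal Z_T$ consists of the single matrix $\nabla\varphi(N_T)/\operatorname{tr}\nabla\varphi(N_T)$. Statement 3 is then checked by one second-order cone program.

*Proof.* The implications $1\Rightarrow2\Rightarrow3$ follow from the definition of $\mathcal Z_T$.

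We prove $3\Rightarrow1$. The set $\mathcal G=\{\varphi>\rho_T^\star\}$ is open. By Lemma 1 it is convex and closed under subtraction of positive semidefinite matrices. By assumption, $N_T$ lies on its boundary.

Fix $y\in\mathcal Y(u)$ and put $D=D(u,y)$. Suppose that the ray $\{N_T+\beta D:\beta\ge0\}$ misses $\mathcal G$. Separation gives $Z\ne0$ with
$$\langle Z,N\rangle<\langle Z,N_T+\beta D\rangle\quad\text{for all }N\in\mathcal G,\ \beta\ge0 .$$
Since $\langle Z,\cdot\rangle$ is bounded above on $\mathcal G$, we have $Z\succeq0$. After normalization, $\beta=0$ shows that $Z\in\mathcal Z_T$. Letting $\beta\to\infty$ gives $\langle Z,D\rangle\ge0$, which contradicts (12).

Hence $N_T+\beta_yD(u,y)\in\mathcal G$ for some $\beta_y>0$. The same weight works for nearby observations, because $\mathcal G$ is open. Every smaller positive weight works too, because $\mathcal G$ is convex and has $N_T$ in its closure. Compactness of $\mathcal Y(u)$ gives a common $\beta\in(0,1]$. The infimum over $y$ is attained by lower semicontinuity, so statement 1 holds.

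Finally, separation with $D=0$ shows that $\mathcal Z_T\ne\varnothing$. In the differentiable case, let $Z\in\mathcal Z_T$. If a symmetric $D$ satisfies $\langle\nabla\varphi(N_T),D\rangle>0$, then $N_T+\beta D\in\mathcal G$ for small $\beta>0$, and so $\langle Z,D\rangle<0$. Thus $Z$ is a negative multiple of $\nabla\varphi(N_T)$. ∎

Under the hypotheses of Theorem 3, any input for which [1, Theorem 2] guarantees strict improvement satisfies statement 2 with $\beta=1$. It therefore passes (12), whichever cover was used.

**Remark 2 (Computation of $Z$).** Let $\Lambda\succeq0$ be a Lagrange multiplier of the current certificate problem, that is,
$$\rho+\langle\Lambda,\mathcal F(\vartheta,\rho)-\alpha ON_TO^\top\rangle\le\rho_T^\star\quad\text{on }\mathcal K .$$
Every certificate for a matrix $N$ then satisfies $\rho\le\rho_T^\star-\alpha\langle O^\top\Lambda O,N-N_T\rangle$. Hence $O^\top\Lambda O$, once normalized, belongs to $\mathcal Z_T$. If $\mathcal K$ is described by LMIs, then $\varphi$ is semialgebraic. Outside a null set of matrices it is therefore either locally constant or differentiable with nonzero gradient. ∎

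**Remark 3 (Choice of the input).** For $Z=CC^\top$, the minimax theorem shows that the square root of the left-hand side of (12) equals
$$\max_{z=C\xi,\ \|\xi\|\le1}\ z^\top q_0(u)-\sigma(u)\|\mathbf Q_T^{1/2}J^\top z\|-\|\Omega_T^{1/2}J^\top z\|. \tag{13}$$
For fixed $z$, maximizing over $u$ is a cone program of the form used in [1, Theorem 1]. If $\mathcal U$ is an ellipsoid, introduce one variable for each of the three norms. The joint maximization over $(u,\xi)$ becomes a quadratic program with a fixed number of quadratic constraints, to which a bounding ball can be added. For rational coefficients, an $\varepsilon$-feasible and $\varepsilon$-optimal point of such a program is computable in time polynomial in its size and $\log(1/\varepsilon)$ [18]. ∎

## V. Input-design procedure and applications

### A. Input-design procedure

The following steps are repeated at each time $T$.

- **Step 1.** Compute $\rho_T^\star$ and, if available, the matrix $Z$ of Remark 2.
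- **Step 2.** Search by bisection for a level $\rho>\rho_T^\star$ at which some $\mathrm{SDP}_i(\rho,10h^2)$ is feasible. If one is found, apply the corresponding input and go to Step 4. This step may be skipped when $n$ is large.
- **Step 3.** Apply an input that maximizes (13), or any admissible input if $Z$ is not available.
- **Step 4.** Measure $y$ and optimize $\varphi(N_T+\beta D(u,y))$ over $\beta\in[0,1]$. With the variable $\alpha\beta\in[0,\alpha]$ this is one convex program. Keep the best of the computed weight, $0$ and $1$, and update the record by (11).

By Step 4 the index of the stored record never decreases, and it is at least the value that the unweighted update would give. If Step 2 succeeds, the level $\rho$ is guaranteed before the input is applied. In the differentiable case of Theorem 3, the input of Step 3 admits a weight that guarantees strict improvement whenever any input does.

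### B. Applications to three control problems

For quadratic stabilization, one more unweighted sample can be guaranteed to make the data informative if and only if $\rho_h^->0$ for small $h$. The same test decides whether a positive dissipativity margin can be guaranteed. For $\mathcal H_2$ control, where $\rho=-\gamma_2^2$, the numbers $\sqrt{-\rho_h^-}$ converge to the infimum of the certified bounds that can be guaranteed with one more sample.

## VI. Numerical example

Let $A_\star=3$, $B_\star=[1\ \ 0]$, $\Delta_3=0.1$, $\Omega_3=12$ and $\mathcal U=\{u:\|u\|\le400\}$. The data are
$$W_3=\begin{bmatrix}10&30&90\\0&0&2\\0.1&0&0\end{bmatrix},\qquad Y_3=[30\ \ 90\ \ 272].$$
Thus $\hat\Theta_3=[3\ 1\ 0]$ and $\mathbf Q_3=0.1$. We use the index of Example 1.

*The current level lies in $[-0.1,0]$.* The lower bound is (3). A certificate with $\rho>0$ would give $P>0.1\alpha$ by (4), and $8P<0.34\alpha$ by (5) with $\tilde A=3.02$. These inequalities are incompatible.

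*Strict improvement can be guaranteed.* Apply $u=(400,0)$. For $[a\ b_1\ b_2]\in\Sigma_3$, the residuals $r_1=30(3-a)$ and $r_2=3r_1+2(1-b_1)$ satisfy $r_1^2+r_2^2\le0.1$. Hence $272|a-3|<3$ and $b_1\ge1/2$, so every admissible $y$ has $y-816>193$.

Let $g=(0,g_1,0,g_3)$ with $g_3=-3/(y-816)$ and $g_1=(1-272g_3)/30$. Then $X_4g=1$, $Y_4g=0$ and $\|g\|<0.18$. With $K=U_4g$, every $\Theta=[A\ B]\in\Sigma_4$ satisfies
$$|A+BK|=|(Y_4-\Theta W_4)g|\le\sqrt{12.1}\cdot0.18<1 .$$
Thus $\rho_4^\star>0$ for all admissible $y$. By Theorem 1, (SDP) finds an input with this property when $h$ is small.

*The SDP of [1] is infeasible for every cover.* By the proof of [1, Theorem 2], a feasible point yields a certificate of level at least $\rho_3^\star$ for every prediction error in $\mathcal R(\bar\sigma)$. Here $\bar\sigma\ge\sigma((0,400))\ge4000$, so $\mathcal R(\bar\sigma)\supseteq[-400,400]$. Whatever the input, the value $y=816$ must therefore be certified. For this value, (5) with $\tilde A=3$ gives $10\rho\le-8P-8.1\alpha\le-8$. Hence $\rho<\rho_3^\star$, a contradiction.

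## VII. Conclusions

We replaced the sufficient condition of [1] by two-sided bounds, which characterize guaranteed strict improvement for lower semicontinuous indices. For stabilization they approximate the optimal guaranteed level with an explicit second-order error, while the exact decision problem is coNP-hard. With a weight on the new sample, and at smooth points of the index with nonzero gradient, guaranteed strict improvement is decided without a cover. All of these results concern one step, and we make no claim of optimality over longer horizons.

## Appendix: Proof of Theorem 2

We use the NP-complete problem PARTITION [19]. Given positive integers $\omega_1,\dots,\omega_k$ with $k\ge2$, it asks whether $\omega^\top\xi=0$ for some $\xi\in\{\pm1\}^k$. We construct data with $\rho_T^\star\le0$ such that:

- if a partition exists, then $\rho_{T+1}^\star<\rho_T^\star$ for some admissible $y$;
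- if no partition exists, then $\rho_{T+1}^\star>0$ for all admissible $y$.

This proves all three assertions.

**Step 1: A rational function.** Put $S=\sum_j\omega_j$, $r=1/(8kS)$ and $\delta=1/(4S^2)$. For $\|\xi\|\le2k$ define
$$f(\xi)=\sum_{j=1}^k\frac{(\xi_j^2-1)^2}{(1-r^2\xi_j^2)(1-4r^2\xi_j^2)}+\frac{(\omega^\top\xi)^2}{1-r^2(\omega^\top\xi)^2}.$$
The denominators lie in $[1/2,1]$, so $0\le f\le\Gamma:=32k^5+8k^2S^2$. The function $f$ vanishes at every partition. If there is no partition, then $f\ge\delta$. Indeed, either some $|\xi_j^2-1|$ exceeds $1/(2S)$, or each $\xi_j$ is within $1/(2S)$ of $\pm1$, in which case $|\omega^\top\xi|\ge1/2$.

Let $n=4k+3$, and let $\mathbf 1\in\mathbb R^n$ be the all-ones vector. Define $G$ so that $\mathbf 1+G\xi$ has the entries $1$, $1\pm r\xi_j$, $1\pm2r\xi_j$ and $1\pm r\omega^\top\xi$. These lie in $[1/2,3/2]$. Partial fractions give rational numbers $\gamma_i$ with
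$$\Gamma-f(\xi)=g(\mathbf 1+G\xi),\qquad g(b):=\sum_{i=1}^n\frac{\gamma_i}{b_i}.$$

**Step 2: The data.** We choose a large integer $\mu$ and then a small rational $\nu>0$. Constants in $\mathcal O(1/\mu)$ depend only on $\omega$, and constants in $\mathcal O(\nu)$ depend only on $\omega$ and $\mu$. Let $\lambda_i=\mu i$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with characteristic polynomial $\chi$. Put
$$c_i=\frac{\gamma_i\chi'(\lambda_i)}{\lambda_i^{n-1}},\qquad\bar\Gamma=\Gamma-\frac\delta2,\qquad\epsilon=\frac1{\bar\Gamma\det A}.$$
The vector $c$ does not depend on $\mu$.

Run the controllable system $(A,\mathbf 1)$ without noise from $x_0=\mathbf 1/\nu$, with $u_0=\dots=u_{n-1}=0$ and $u_n=\nu$. Let $T=n+1$. The matrix $\Xi=[\mathbf 1\ \cdots\ A^{n-1}\mathbf 1]$ is invertible. With $v=\Xi^{-1}A^n\mathbf 1$,
$$W_T^{-1}=\begin{bmatrix}\nu\,\Xi^{-1}&-v/\nu\\0&1/\nu\end{bmatrix}. \tag{14}$$
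After the input $u_T=1$ we have
$$W_{T+1}=\operatorname{diag}(\nu^{-1}I,1)\big(\bar W+\mathcal O(\nu)\big),\qquad\bar W=\begin{bmatrix}\mathbf 1&\cdots&A^n\mathbf 1&A^{n+1}\mathbf 1\\0&\cdots&0&1\end{bmatrix}.$$

Let $\mathsf e$ be the last unit vector of $\mathbb R^p$. Put $\sigma_0^2=1+\|v\|^2$ and $\theta=\mathsf e^\top(\bar W\bar W^\top)^{-1}\mathsf e\ge1$. The noise bounds are the rational matrices
$$\Delta_T=\frac{k^2\nu^2}{\sigma_0^2}GG^\top,\qquad\Omega_T=\frac{\epsilon^2}{\theta}cc^\top .$$
Then $\hat\Theta_T=[A\ \mathbf 1]$ and $\mathbf Q_T=\Delta_T$. By (14), $\nu\sigma(1)=\sigma_0+\mathcal O(\nu)$. The admissible prediction errors are therefore exactly the vectors
$$d=G\xi+e,\qquad\|\xi\|\le k\nu\sigma(1)/\sigma_0,\qquad ee^\top\preceq\Omega_T .$$
For small $\nu$ the radius lies in $[\sqrt k,2k]$. Also $\|e\|=\mathcal O(1/\mu)$, so for large $\mu$ the entries of $b:=\mathbf 1+d$ lie in $[1/4,2]$.

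The least-squares recursions read
$$\hat\Theta_{T+1}=\hat\Theta_T+d\,w(1)^\top\mathbf A_{T+1}^{-1},\qquad\mathbf Q_{T+1}=\mathbf Q_T+\Omega_T-\frac{dd^\top}{1+\sigma(1)^2}.$$
The row $w(1)^\top\mathbf A_{T+1}^{-1}$ is the last row of $W_{T+1}^\dagger=(\bar W^\dagger+\mathcal O(\nu))\operatorname{diag}(\nu I,1)$. The last row of $\bar W^\dagger$ is $\mathsf e^\top$, because $\bar W\bar W^\dagger=I$. Hence, uniformly in $d$,
$$\hat\Theta_{T+1}=[A\ b]+\mathcal O(\nu),\qquad\mathbf A_{T+1}^{-1}=\theta\,\mathsf e\mathsf e^\top+\mathcal O(\nu),\qquad\mathbf Q_{T+1}=\Omega_T+\mathcal O(\nu). \tag{15}$$

**Step 3: The current level.** For $t\in\{T,T+1\}$ put $\theta_t=\mathsf e^\top\mathbf A_t^{-1}\mathsf e$ and $\hat b_t=\hat\Theta_t\mathsf e$. The matrix $\hat\Theta_t-\hat b_t\mathsf e^\top\mathbf A_t^{-1}/\theta_t$ has the form $[\tilde A_t\ \ 0]$. By (1), the choice $\tilde A=\tilde A_t$ turns (5) into
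$$P-\tilde A_tP\tilde A_t^\top+\alpha\big(\hat b_t\hat b_t^\top/\theta_t-\mathbf Q_t\big)\succeq\rho\,(I+\tilde A_t\tilde A_t^\top). \tag{16}$$

By (14), $\theta_T=\sigma_0^2/\nu^2$ and $\tilde A_T=A+\mathcal O(\nu)$. For small $\nu$ the singular values of $\tilde A_T$ are at least $\mu-1$. If $N_T$ had a certificate with $\rho>0$, the traces of (4) and (16) would give
$$\big((\mu-1)^2-1\big)k^2\operatorname{tr}GG^\top\le n .$$
This fails for large $\mu$. Together with (3), we obtain $-\mathcal O(\nu)\le\rho_T^\star\le0$.

For the remaining steps define $a_i=\lambda_i^{n-1}/(b_i\chi'(\lambda_i))$, so that $a^\top c=g(b)$.

**Step 4: A partition $\xi$ exists.** Take $d=G\xi$, so that $g(b)=\Gamma$. Suppose that $\rho_{T+1}^\star\ge\rho_T^\star$. Then $N_{T+1}$ has a certificate with $\rho\ge-\mathcal O(\nu)$. Since $\|P\|\le1$ and $\alpha\le1$, relations (4), (15) and (16) give
$$P\succeq\alpha\Omega_T-\mathcal O(\nu)I,\qquad APA-P\preceq\frac\alpha\theta bb^\top+\mathcal O(\nu)I .$$
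Iterating the second inequality yields
$$P\preceq\frac\alpha\theta\sum_{j\ge1}A^{-j}bb^\top A^{-j}+\mathcal O(\nu)I .$$
In particular $\operatorname{tr}P\le1/2$ for large $\mu$ and small $\nu$, and so $\alpha\ge1/2$. Evaluating both bounds on $P$ at $a$, we obtain
$$\epsilon^2\Gamma^2\le\sum_{j\ge1}(a^\top A^{-j}b)^2+\mathcal O(\nu). \tag{17}$$

Now $a^\top A^{-j}b=\sum_i\lambda_i^{n-1-j}/\chi'(\lambda_i)$. By Lagrange interpolation this sum vanishes for $1\le j<n$, and it equals $-1/\chi(0)$ for $j=n$. For $j>n$ its modulus is at most $C\mu^{-j}$, where $C=\sum_i\lambda_i^{n-1}/|\chi'(\lambda_i)|$ does not depend on $\mu$. Multiplying (17) by $(\det A)^2=(n!\,\mu^n)^2$ gives
$$(\Gamma/\bar\Gamma)^2\le1+\mathcal O(1/\mu)+\mathcal O(\nu).$$
This fails for large $\mu$ and small $\nu$. Hence $\rho_{T+1}^\star<\rho_T^\star$.

**Step 5: No partition exists.** For every admissible $d$ we have $|g(b)|\le\Gamma-\delta+\mathcal O(1/\mu)$. Take $K=-a^\top A$. Partial fractions give $1-K(zI-A)^{-1}b=z^n/\chi(z)$. Thus $A+bK$ is nilpotent, and
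$$K(zI-A-bK)^{-1}c=\frac{\chi(z)}{z^n}\sum_i\frac{\gamma_i}{b_i}\,\frac{\lambda_i}{\lambda_i-z}.$$
For $|z|=1$ and large $\mu$ it follows that
$$\epsilon\,|K(zI-A-bK)^{-1}c|\le\frac{\Gamma-\delta+\mathcal O(1/\mu)}{\bar\Gamma}\le1-\frac{\delta}{4\bar\Gamma}.$$

Let $F=[I\ \ K^\top]^\top$ and $A_K=\hat\Theta_{T+1}F=A+bK+\mathcal O(\nu)$. On $|z|\ge1$ the resolvent of $A+bK$ has norm at most $n(1+\|A+bK\|)^n$. For small $\nu$, therefore, $A_K$ is Schur and the two resolvents differ by $\mathcal O(\nu)$. Put $H(z)=\mathbf A_{T+1}^{-1/2}F(zI-A_K)^{-1}\mathbf Q_{T+1}^{1/2}$. By (15), on the unit circle,
$$\|H(z)\|^2\le\operatorname{tr}H(z)H(z)^*=\epsilon^2|K(zI-A-bK)^{-1}c|^2+\mathcal O(\nu)<1 .$$

The strict bounded real lemma, applied to $H^\top$, gives $P\succ0$ with
$$\|A_K^\top x+F^\top\mathbf A_{T+1}^{-1/2}\psi\|_P^2+\|x\|^2_{\mathbf Q_{T+1}}<\|x\|_P^2+\|\psi\|^2\quad\text{for all }(x,\psi)\ne0 .$$
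Substituting $\eta=\hat\Theta_{T+1}^\top x+\mathbf A_{T+1}^{-1/2}\psi$ and using (1), this reads $\operatorname{diag}(P,-FPF^\top)\succ N_{T+1}$. A Schur complement gives $\mathcal F(P,KP,0)\succ ON_{T+1}O^\top$. Dividing by $1+\operatorname{tr}P$ shows that $\rho_{T+1}^\star>0$.

**Step 6: Size of the instance.** Every implied constant above is bounded through a fixed number of sums, products, $n$th powers and inversions of rational matrices of polynomial bit size, together with $1/4\le b_i\le2$. The margins $\delta/\Gamma$ and $\operatorname{tr}GG^\top$ also have polynomial bit size. Hence $\log\mu$, and then $\log(1/\nu)$, can be taken to be fixed polynomials in the bit size of $\omega$. The reduction therefore runs in polynomial time. ∎
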